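# Short Proofs of Target Detection Performance Bounds in Compressive Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives short proofs of the dictionary detection guarantees of Krishnamurthy, Willett and Raginsky. Their main result bounds the worst-case positive false discovery rate of a compressive detector in terms of its misclassification probability. We derive a stronger bound, linear in that probability, from the inequality $a(b+c)\le(a+b)(a+c)$ and a weighted sum over the tests. We then prove their achievability theorem with a sensing matrix whose rows are orthogonal, so that no concentration inequality is needed. The resulting bound has one term in place of two and holds under fewer hypotheses.

## 1 Introduction

A compressive imager records a few linear projections of each signal in a scene. When the possible signals are known, a target can be located from these projections without forming an image. In [6], Krishnamurthy, Willett and Raginsky analyze such a detector, allowing colored background, unequal priors and signal strengths that vary across the scene. Their main result [6, Theorem 2] bounds its error rate for any sensing matrix. A companion result [6, Theorem 3] makes the bound explicit for a well-chosen matrix.

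We prove both results from first principles, in stronger forms. The p-value bound for anomaly detection [6, Theorem 4] concerns a separate problem and is not treated here.

### 1.1 Problem formulation

The model is that of [6]. Let $\mathcal D=\{\boldsymbol f^{(1)},\dots,\boldsymbol f^{(m)}\}$ be a dictionary of distinct unit vectors in $\mathbb R^N$. At locations $i=1,\dots,M$ one observes
$$\boldsymbol z_i=\boldsymbol\Phi(\alpha_i\boldsymbol f_i^*+\boldsymbol b_i)+\boldsymbol w_i,\tag{1}$$
where

- $\boldsymbol f_i^*$ equals $\boldsymbol f^{(j)}$ with known probability $p^{(j)}$;
- $\alpha_i\ge0$ is a known signal strength;
- $\boldsymbol\Phi$ is a fixed $K\times N$ matrix with $K<N$;
- $\boldsymbol b_i\sim\mathcal N(\boldsymbol\mu_b,\boldsymbol\Sigma_b)$ is background and $\boldsymbol w_i\sim\mathcal N(\boldsymbol 0,\sigma^2\boldsymbol I)$ is sensor noise.

All the $\boldsymbol f_i^*$, $\boldsymbol b_i$ and $\boldsymbol w_i$ are independent. Write $p_{\max}$ and $p_{\min}$ for the largest and smallest priors. We assume $p_{\max}<1$, and also $p_{\min}>0$ wherever we divide by it. Otherwise the bounds of [6] are undefined.

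### 1.2 Performance metric

One hypothesis is tested at each location. If $R$ null hypotheses are rejected and $V$ of these are true, the positive false discovery rate [10] is
$$\mathrm{pFDR}=\mathbb E\left[\left.\frac VR\,\right|\,R>0\right].\tag{2}$$
We set it to zero when $\mathbb P(R>0)=0$.

### 1.3 Previous investigations

For independent, identically distributed tests, Storey [10] shows that the pFDR is the probability that a null hypothesis is true given that it is rejected. For nonidentical independent threshold tests, Sarkar [8, Theorem 5] expresses it as a weighted average of such probabilities. The averaging step in Appendix A is a form of this identity. We derive it by the standard leave-one-out device of the false discovery literature; see, for example, [3].

In [6], the authors prove their Theorem 2 by conditioning on the number of rejections and then on the rejected subset. They apply Bayes' rule and estimate the numerator and denominator separately, which gives a nonlinear bound. For their Theorem 3 they draw a Gaussian matrix and use four further ingredients:

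- concentration of its spectral norm [2];
- an extension to unequal priors, stated without proof, of the classification bound of Haupt et al. [4];
- a convexity estimate that carries the failure probability of the norm bound through the nonlinear pFDR bound;
- a noise comparison that handles unequal signal strengths.

We are not aware of a later proof of either theorem.

Appendix B keeps the random selection method of [4, 6] and uses other known tools. The Bhattacharyya bound is classical [5], and bounds of this type are applied to compressive classification in [7, 12]. Measurement matrices with orthogonal rows are studied for classification in [1, 9]. Comparing a uniformly random frame with a Gaussian matrix through Jensen's inequality is also an established idea, developed for instance by Tropp [11]. We prove the instances that we need.

### 1.4 Contributions

Relative to this literature, the paper provides the following:

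- A *linear bound* on the pFDR, which implies [6, Theorem 2]. One product inequality and one weighted sum replace the decomposition over subsets and the estimates of conditional probabilities.
- A *direct achievability proof*, which uses none of the four ingredients listed above. It implies [6, Theorem 3], while removing two of its three conditions and weakening the third.

## 2 Whitening compressive observations

We recall the reduction to white noise from [6]. Subtracting $\boldsymbol\Phi\boldsymbol\mu_b$ from (1) and multiplying by $C_{\boldsymbol\Phi}=(\boldsymbol\Phi\boldsymbol\Sigma_b\boldsymbol\Phi^T+\sigma^2\boldsymbol I)^{-1/2}$ gives
$$\boldsymbol y_i=\alpha_i\boldsymbol A\boldsymbol f_i^*+\boldsymbol n_i,\qquad \boldsymbol A=C_{\boldsymbol\Phi}\boldsymbol\Phi,\qquad \boldsymbol n_i\sim\mathcal N(\boldsymbol 0,\boldsymbol I).\tag{3}$$
Let $\lambda_{\max}$ be the largest eigenvalue of $\boldsymbol\Sigma_b$. A prescribed matrix $\boldsymbol A$ arises in this way whenever its spectral norm satisfies
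$$\lambda_{\max}\|\boldsymbol A\|^2<1,\tag{4}$$
which is the condition of [6, Theorem 1]. Indeed, $\boldsymbol B=\boldsymbol I-\boldsymbol A\boldsymbol\Sigma_b\boldsymbol A^T$ is then positive definite. The choice $\boldsymbol\Phi=\sigma\boldsymbol B^{-1/2}\boldsymbol A$ gives $\boldsymbol\Phi\boldsymbol\Sigma_b\boldsymbol\Phi^T+\sigma^2\boldsymbol I=\sigma^2\boldsymbol B^{-1}$, and hence $C_{\boldsymbol\Phi}\boldsymbol\Phi=\boldsymbol A$.

## 3 Dictionary signal detection

To locate the target $\boldsymbol f^{(j)}$, one tests the null hypothesis $\mathcal H^{(j)}_{0i}:\boldsymbol f_i^*=\boldsymbol f^{(j)}$ against its complement at every location $i$.

### 3.1 Decision rule

Let $\varphi$ be the standard Gaussian density on $\mathbb R^K$, and put
$$u_{i\ell}(\boldsymbol y)=p^{(\ell)}\varphi\big(\boldsymbol y-\alpha_i\boldsymbol A\boldsymbol f^{(\ell)}\big).$$
The posterior probability of class $\ell$ at location $i$ is proportional to $u_{i\ell}(\boldsymbol y_i)$. The rule of [6] is therefore
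$$\text{reject }\mathcal H^{(j)}_{0i}\quad\text{if}\quad u_{ij}(\boldsymbol y_i)\le u_{i\ell}(\boldsymbol y_i)\ \text{ for some }\ell\ne j.\tag{5}$$
Denote the pFDR of these $M$ tests by $\mathrm{pFDR}^{(j)}$, and let $\mathrm{pFDR}_{\max}=\max_j\mathrm{pFDR}^{(j)}$.

The maximum a posteriori estimate $\widehat{\boldsymbol f}_i$ is a dictionary element whose index maximizes $u_{i\ell}(\boldsymbol y_i)$. However ties are broken, its error probability is
$$(\mathrm P_e)_i=\mathbb P(\widehat{\boldsymbol f}_i\ne\boldsymbol f_i^*)=1-\int\max_\ell u_{i\ell}(\boldsymbol y)\,d\boldsymbol y.\tag{6}$$
Let $(\mathrm P_e)_{\max}=\max_i(\mathrm P_e)_i$. Since $\int u_{i\ell}=p^{(\ell)}$, formula (6) gives $(\mathrm P_e)_{\max}\le1-p_{\max}$.

**Theorem A.** *For every matrix $\boldsymbol A$, the rule (5) applied to the observations (3) satisfies*
$$\mathrm{pFDR}_{\max}\ \le\ \frac{(\mathrm P_e)_{\max}}{1-p_{\max}}\ \le\ \min\left(1,\ \frac{(\mathrm P_e)_{\max}}{1-p_{\max}-(\mathrm P_e)_{\max}}\right),\tag{7}$$
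*where the last fraction is read as $+\infty$ if its denominator vanishes.*

The inequality between the outer terms is [6, Theorem 2]. Appendix A contains the proof.

### 3.2 An achievable bound on the worst-case pFDR

We next choose $\boldsymbol A$ so that the bound in Theorem A is small. Set
$$d_{\min}=\min_{j\ne\ell}\|\boldsymbol f^{(j)}-\boldsymbol f^{(\ell)}\|,\qquad\alpha_{\min}=\min_i\alpha_i,\qquad T=\left(1+\frac{\alpha_{\min}^2d_{\min}^2}{4K}\right)^{K/2}.$$

**Theorem B.** *There is a $K\times N$ matrix $\boldsymbol A$ with $\|\boldsymbol A\|^2=N/K$ for which*
$$\mathrm{pFDR}_{\max}\le\frac1{2p_{\min}T}.\tag{8}$$
*This matrix satisfies (4) whenever $\lambda_{\max}<K/N$.*

The proof is in Appendix B. We note two consequences.

1. **Theorem B implies [6, Theorem 3].** Put $\kappa=(1-p_{\max})/(1-p_{\min})$, so that $0<\kappa\le1$. That theorem fixes $0<\epsilon<1-p_{\max}$ and imposes three conditions, numbered (13a)–(13c) there. In our notation the last two read
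$$\lambda_{\max}<\frac1{(1+\epsilon)^2\big(\sqrt{N/K}+1\big)^2}\qquad\text{and}\qquad\kappa\,p_{\min}T>2.\tag{9}$$
Its conclusion is that some $\boldsymbol A$ satisfies (4) and
$$\mathrm{pFDR}_{\max}\le\frac1{p_{\min}}\left(\kappa T-\frac1{p_{\min}}\right)^{-1}+\frac{2(1-p_{\max})}{\epsilon^2}\,e^{-(K+N)\epsilon^2/2}.\tag{10}$$
The first condition in (9) gives $\lambda_{\max}<K/N$, so our matrix satisfies (4). The first term on the right of (10) equals $1/(\kappa p_{\min}T-1)$. By the second condition it is positive, and so it exceeds $1/(p_{\min}T)$. Hence (8) implies (10).

2. **The guarantee does not depend on $N$.** The second term of (10), the parameter $\epsilon$, and conditions (13a) and (13c) of [6] are all absent from Theorem B. The ambient dimension affects only the tolerable background level $K/N$.

## 4 Conclusion

The dictionary detection guarantees of [6] follow from two observations. The relevant inequality for one test is linear in its rejection indicators, so it can be summed over independent, nonidentical tests. A scaled random orthogonal projection has a known spectral norm and obeys the same averaged Bhattacharyya bound as a Gaussian matrix, so only one random quantity has to be controlled.

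## Appendix A. Proof of Theorem A

Fix $j$. By (6) we may break all ties against $\boldsymbol f^{(j)}$ without changing $(\mathrm P_e)_i$. Rule (5) then rejects at location $i$ exactly when $\widehat{\boldsymbol f}_i\ne\boldsymbol f^{(j)}$. Let $R_i$ be the indicator of a rejection at $i$, and $V_i$ the indicator of a false rejection.

For a given $i$, write
$$a=\mathbb P(\text{null true, rejected}),\quad b=\mathbb P(\text{null false, not rejected}),\quad c=\mathbb P(\text{null false, rejected}).$$
The first two events are disjoint and each forces $\widehat{\boldsymbol f}_i\ne\boldsymbol f_i^*$, so $a+b\le(\mathrm P_e)_{\max}$. Therefore
$$(1-p^{(j)})\,\mathbb E V_i=a(b+c)\le(a+b)(a+c)\le(\mathrm P_e)_{\max}\,\mathbb E R_i.\tag{11}$$

The weight $W_i=1/(1+\sum_{k\ne i}R_k)$ is independent of $(V_i,R_i)$ and equals $1/R$ whenever $R_i=1$. Since $V_i\le R_i$,
$$\sum_iW_iV_i=\frac VR\,\mathbb I_{\{R>0\}},\qquad\sum_iW_iR_i=\mathbb I_{\{R>0\}},$$
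where both sums vanish if $R=0$. Multiplying (11) by $\mathbb EW_i$ and summing over $i$ thus gives
$$(1-p^{(j)})\,\mathbb E\left[\frac VR\,\mathbb I_{\{R>0\}}\right]\le(\mathrm P_e)_{\max}\,\mathbb P(R>0).$$
Hence $\mathrm{pFDR}^{(j)}\le(\mathrm P_e)_{\max}/(1-p_{\max})$ for every $j$. The second inequality in (7) holds because $0\le(\mathrm P_e)_{\max}\le1-p_{\max}$. $\square$

## Appendix B. Proof of Theorem B

We first bound the error for a fixed matrix. If $u_k$ is the largest of the nonnegative numbers $u_1,\dots,u_m$, then
$$\sum_\ell u_\ell-\max_\ell u_\ell\le\sum_{\ell\ne k}\sqrt{u_ku_\ell}\le\sum_{j<\ell}\sqrt{u_ju_\ell}.$$
Apply this to the $u_{i\ell}(\boldsymbol y)$ and integrate. By (6), the left side integrates to $(\mathrm P_e)_i$. For the right side, completing the square gives
$$\int\sqrt{\varphi(\boldsymbol y-\boldsymbol s)\,\varphi(\boldsymbol y-\boldsymbol s')}\,d\boldsymbol y=e^{-\|\boldsymbol s-\boldsymbol s'\|^2/8}.$$
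Since $\alpha_i\ge\alpha_{\min}$ for every $i$, we obtain the Bhattacharyya bound
$$(\mathrm P_e)_{\max}\le\sum_{j<\ell}\sqrt{p^{(j)}p^{(\ell)}}\,\exp\left(-\frac{\alpha_{\min}^2}{8}\big\|\boldsymbol A(\boldsymbol f^{(j)}-\boldsymbol f^{(\ell)})\big\|^2\right).\tag{12}$$

Now take $\boldsymbol A=\sqrt{N/K}\,\boldsymbol\Pi\boldsymbol U$, where $\boldsymbol U$ is a uniformly random $N\times N$ orthogonal matrix and $\boldsymbol\Pi$ keeps the first $K$ coordinates. Every realization has $\|\boldsymbol A\|^2=N/K$.

To average (12), let $\boldsymbol g$ be a standard Gaussian vector in $\mathbb R^N$. Its direction $\boldsymbol\theta=\boldsymbol g/\|\boldsymbol g\|$ is uniform on the sphere and independent of its length, so
$$N\|\boldsymbol\Pi\boldsymbol\theta\|^2=\mathbb E\big[\|\boldsymbol\Pi\boldsymbol g\|^2\,\big|\,\boldsymbol\theta\big].$$
For $\boldsymbol v=\boldsymbol f^{(j)}-\boldsymbol f^{(\ell)}$, the vector $\boldsymbol U\boldsymbol v$ has the law of $\|\boldsymbol v\|\boldsymbol\theta$, and $\|\boldsymbol v\|\ge d_{\min}$. With $t=\alpha_{\min}^2d_{\min}^2/(8K)$ it follows that
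$$\mathbb E\,e^{-\alpha_{\min}^2\|\boldsymbol A\boldsymbol v\|^2/8}\le\mathbb E\,e^{-tN\|\boldsymbol\Pi\boldsymbol\theta\|^2}\le\mathbb E\,e^{-t\|\boldsymbol\Pi\boldsymbol g\|^2}=(1+2t)^{-K/2}=\frac1T,\tag{13}$$
where the second step is Jensen's inequality conditional on $\boldsymbol\theta$.

Finally,
$$\sum_{j<\ell}\sqrt{p^{(j)}p^{(\ell)}}\le\sum_{j<\ell}\frac{p^{(j)}+p^{(\ell)}}2=\frac{m-1}2\le\frac{1-p_{\max}}{2p_{\min}}.$$
Together with (13), this shows that the right side of (12) has mean at most $(1-p_{\max})/(2p_{\min}T)$. Choose a realization of $\boldsymbol A$ at which it does not exceed its mean. Theorem A then gives (8). $\square$
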